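# A SHORT PROOF OF THE FRITZ JOHN NECESSARY CONDITIONS OF CONSTRAINED QUASIDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia, Song and Zhang (2005) obtained Fritz John conditions, in terms of Demyanov sums, for problems in $R^n$ with finitely many inequality and equality constraints. Their data are continuous and quasidifferentiable, and the Demyanov sums are upper semi-continuous at the minimizer. A short proof is given under the same assumptions. It rests on Euler's identity and the minimization of a coercive function, and it uses no variational principle and no calculus of quasidifferentials, Demyanov differences or subdifferentials. KKT conditions under a constraint qualification, and a multi-objective version, follow.

**AMS Subject Classification:** 90C30, 90C46, 49J52

**Key Words:** quasidifferentiable functions, Demyanov sum, Fritz John conditions, penalty function, multi-objective optimization

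## 1. Introduction

Multiplier rules for functions that are quasidifferentiable in the sense of Demyanov and Rubinov [5] often involve multipliers that vary with the chosen supergradients; see Dolgopolik [6] for an account of the literature. Gao [8] avoided this dependence by using the set difference of Demyanov [4]. Xia, Song and Zhang [15, Theorem 2.3] proved such a rule, with no constraint qualification, for continuous quasidifferentiable data whose Demyanov sums are upper semi-continuous at the minimizer. Their theorem is the subject of this paper.

The proof in [15] follows the scheme of Clarke [2], [3, Theorem 6.1.1]. It applies Ekeland's principle [7] to a maximum of Lagrangians, computes a quasidifferential of that maximum, and splits the resulting Demyanov difference by a set calculus. Alternatively, one can compare Demyanov sums with other generalized derivatives and invoke a general rule, such as those of Clarke [2], Ioffe [11] or Wang and Jeyakumar [14]. This moves the work into the proof of that rule. For smooth data there are elementary penalty proofs, see McShane [13], Brinkhuis and Protasov [1] and Haeser and Santos [9]. Related conditions in terms of convexificators appear in Khare and Nath [12].

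The proof below is as elementary as the smooth ones. Its devices are borrowed: the penalty method from [13], the merit function with shifted objective from [2], [3], [15], and the use of a coercive perturbation in place of Ekeland's principle from Hiriart-Urruty [10]. The simplification lies in differentiating along a single ray, where the ordinary chain rule applies, and in introducing the Demyanov sums afterwards, one function at a time, through Euler's identity. No generalized derivative of a sum, a maximum or a composition is formed.

Section 2 contains the complete proof, and nothing after it is needed for that proof. Section 3 shows that upper semi-continuity cannot simply be deleted. Section 4 derives KKT conditions under a constraint qualification, and Section 5 treats several objectives.

## 2. Fritz John Necessary Conditions

We begin with the definitions. Norms are Euclidean, $a_+=\max\{a,0\}$, and $\delta^*(d\mid U)=\max_{u\in U}\langle u,d\rangle$. A function $f$ is quasidifferentiable (q.d.) at $x$ if its one-sided directional derivatives at $x$ exist and
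$$f'(x;d)=\delta^*(d\mid \underline\partial f(x))-\delta^*(d\mid -\overline\partial f(x)),\qquad d\in R^n,$$
for some nonempty compact convex sets $\underline\partial f(x)$ and $\overline\partial f(x)$. Let $T$ be a set of full measure on which both support functions are differentiable. The Demyanov sum is
$$\partial^{+}f(x)=\operatorname{clco}\{\nabla\delta^*(d\mid \underline\partial f(x))-\nabla\delta^*(d\mid -\overline\partial f(x))\ \mid\ d\in T\}.$$
The mapping $\partial^+f$ is upper semi-continuous (u.s.c.) at $\bar x$ if, for each $\eta>0$, the inclusion $\partial^+f(x)\subseteq\partial^+f(\bar x)+B(0,\eta)$ holds for all $x$ near $\bar x$.

Only the following property of the Demyanov sum is needed. It is essentially known, cf. [4], and we prove it from the definition.

**Lemma 2.1.** *If $f$ is q.d. at $x$, then $\partial^+f(x)$ is nonempty, compact and convex, and for every $d\in R^n$ there is $v\in\partial^+f(x)$ with $f'(x;d)=\langle v,d\rangle$.*

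*Proof.* Put $\phi=f'(x;\cdot)$, so that $\partial^+f(x)=\operatorname{clco}\nabla\phi(T)$. Since $\phi$ is Lipschitz, $\nabla\phi(T)$ is bounded, which gives the first assertion. For $d\in T$, differentiating $\phi(sd)=s\phi(d)$ at $s=1$ gives Euler's identity $\phi(d)=\langle\nabla\phi(d),d\rangle$. For arbitrary $d$, choose $d_k\in T$ with $d_k\to d$, and let $v$ be a cluster point of $\nabla\phi(d_k)$. □

The problem under study is
$$\text{(P)}\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i=1,\dots,m,\quad h_j(x)=0,\ j=1,\dots,p,$$
where all the functions are continuous and q.d. on $R^n$.

**Theorem 2.1.** (Xia, Song and Zhang [15]) *Let $\bar x$ be a local minimizer of (P), and let $\partial^+f_0,\dots,\partial^+f_m,\partial^+h_1,\dots,\partial^+h_p$ be u.s.c. at $\bar x$. Then there are numbers $\bar\lambda_0,\dots,\bar\lambda_m\ge0$ and $\bar\mu_1,\dots,\bar\mu_p$, not all zero, with*
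$$0\in\sum_{i=0}^m\bar\lambda_i\,\partial^+f_i(\bar x)+\sum_{j=1}^p\bar\mu_j\,\partial^+h_j(\bar x),\tag{2.1}$$
$$\bar\lambda_if_i(\bar x)=0,\qquad i=1,\dots,m.\tag{2.2}$$

*Proof.* Write $f_{m+j}=h_j$ and $N=m+p$. For $k=1,2,\dots$ put
$$r^k(x)=\Big(\big(f_0(x)-f_0(\bar x)+\tfrac1k\big)_+,\ f_1(x)_+,\dots,f_m(x)_+,\ f_{m+1}(x),\dots,f_N(x)\Big).$$
The function
$$\Phi_k(x)=\|r^k(x)\|+\|x-\bar x\|^2$$
is continuous and coercive, so it has a minimizer $x_k$ on $R^n$, and
$$\|x_k-\bar x\|^2\le\Phi_k(x_k)\le\Phi_k(\bar x)=1/k.\tag{2.3}$$
A zero of $r^k$ is a feasible point at which $f_0<f_0(\bar x)$. Hence $r^k(x_k)\neq0$ for large $k$, and we may set $t^k=r^k(x_k)/\|r^k(x_k)\|$. Passing to a subsequence, let $t^k\to t=(t_0,\dots,t_N)$.

Then $\|t\|=1$ and $t_0,\dots,t_m\ge0$. If $1\le i\le m$ and $f_i(\bar x)<0$, then $t_i^k=0$ for large $k$, so $t_i=0$. Thus $(\bar\lambda,\bar\mu)=t$ satisfies everything required except possibly (2.1).

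Let $w$ be the point of least norm in the compact convex set $C=\sum_{i=0}^Nt_i\,\partial^+f_i(\bar x)$, so that
$$\langle c,w\rangle\ge\|w\|^2\qquad\text{for all }c\in C.\tag{2.4}$$
We show that $w=0$. The function $a\mapsto(a_+)^2$ has derivative $2a_+$, and $r^k(x_k)\ne0$. So the ordinary chain rule gives the right derivative of $s\mapsto\Phi_k(x_k-sw)$ at its minimizer $s=0$:
$$0\le\sum_{i=0}^Nt_i^k\,f_i'(x_k;-w)-2\langle x_k-\bar x,w\rangle.\tag{2.5}$$
By Lemma 2.1, $f_i'(x_k;-w)=-\langle v_i^k,w\rangle$ for some $v_i^k\in\partial^+f_i(x_k)$. By (2.3) and upper semi-continuity, the distance from $v_i^k$ to the compact set $\partial^+f_i(\bar x)$ tends to zero. Along a further subsequence, therefore, $v_i^k\to v_i\in\partial^+f_i(\bar x)$ for every $i$. Letting $k\to\infty$ in (2.5) and using (2.4), we obtain
$$0\le-\Big\langle\sum_{i=0}^Nt_iv_i,\ w\Big\rangle\le-\|w\|^2.$$
Hence $0=w\in C$, which is (2.1). □

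**Remark 2.1.** Wherever it is positive, $\|r^k\|$ equals the maximum of Lagrangians $F_{1/k}$ used in [15]. Writing it as a norm makes its derivative and the multipliers explicit. The one-line estimate (2.3) takes the place of Ekeland's principle. Formula (2.5) and Lemma 2.1 take the place of the quasidifferential of a maximum, the unconstrained optimality condition, and the sum and sign rules for Demyanov differences. Since Lemma 2.1 is an equality, negative multipliers need no separate treatment.

**Remark 2.2.** The argument is also shorter than the penalty scheme of [13], [9] would be if adapted to (P). That scheme minimizes over a ball, proves convergence of the minimizers by a separate compactness argument, and then rescales possibly unbounded multipliers. Here the minimization is unconstrained, convergence is read off from (2.3), and the multipliers are unit vectors from the start.

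## 3. On the Upper Semi-Continuity Assumption

Upper semi-continuity was used once, to obtain the limits $v_i$. The theorem is false without it.

**Example 3.1.** On $R^2$ define
$$\psi(a,b)=\big(|a|-|b-a^2|/|a|\big)_+\quad(a\neq0),\qquad \psi(0,b)=0.$$
Since $0\le\psi\le|a|$, the function $\psi$ is continuous. Off the $b$-axis it is built from smooth functions by finite maxima and minima, so it is q.d. there. It vanishes unless $0<b<2a^2$, so all its directional derivatives at points of the $b$-axis are zero. Thus $\psi$ is q.d. everywhere.

Minimize $f_0=a+2\psi$ subject to $h_1=b-a^2=0$. On the feasible set $f_0=a+2|a|$, so the origin is the minimizer. But $\partial^+f_0(0)=\{(1,0)\}$ and $\partial^+h_1(0)=\{(0,1)\}$, so (2.1) forces both multipliers to vanish.

## 4. KKT Necessary Conditions

Following [15], sets $A_1,\dots,A_p$ are said to have maximal rank if $0\in\sum_j\mu_jA_j$ holds only for $\mu=0$.

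**Theorem 4.1.** *Under the assumptions of Theorem 2.1, suppose that the sets $\partial^+h_j(\bar x)$, $j=1,\dots,p$, have maximal rank, and that some $d\in R^n$ satisfies*
$$\langle u,d\rangle<0\quad\text{for all }u\in\partial^+f_i(\bar x),\ i=1,\dots,m,\tag{4.1}$$
$$\langle u,d\rangle=0\quad\text{for all }u\in\partial^+h_j(\bar x),\ j=1,\dots,p.\tag{4.2}$$
*Then the multipliers in Theorem 2.1 can be chosen with $\bar\lambda_0=1$.*

*Proof.* Suppose $\bar\lambda_0=0$. Taking the inner product of (2.1) with $d$ gives $\bar\lambda_1=\dots=\bar\lambda_m=0$, and maximal rank then gives $\bar\mu=0$, a contradiction. So we may divide by $\bar\lambda_0$. □

**Remark 4.1.** Theorem 4.1 of [15] assumes only $\delta^*(d\mid\partial^+h_j(\bar x))=0$ in place of (4.2). This is not enough, because $\bar\mu_j$ may be negative. On $R^2$ take
$$f_0=a,\qquad f_1=a+b+a^2,\qquad h_1=b+\min\{a,0\}.$$
The origin is the only feasible point, and all three Demyanov sums are u.s.c. there. The set $\partial^+h_1(0)=[0,1]\times\{1\}$ has maximal rank, and $d=(-1,0)$ satisfies (4.1) and $\delta^*(d\mid\partial^+h_1(0))=0$. However, $(1,0)+\lambda(1,1)+\mu(\theta,1)=0$ implies $1+\lambda(1-\theta)=0$, which is impossible for $\lambda\ge0$ and $\theta\in[0,1]$.

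## 5. Fritz John Necessary Conditions of Multi-Objective Optimization

Let (PM) be problem (P) with $f_0$ replaced by continuous q.d. objectives $\varphi_1,\dots,\varphi_q$ on $R^n$. A feasible point $\bar x$ is weakly Pareto optimal if no feasible $x$ has $\varphi_l(x)<\varphi_l(\bar x)$ for all $l$.

**Theorem 5.1.** (cf. [15, Theorem 5.1]) *Let $\bar x$ be weakly Pareto optimal for (PM), and let the Demyanov sums of all objectives and constraints be u.s.c. at $\bar x$. Then there are numbers $\bar\alpha_l\ge0$, $\bar\lambda_i\ge0$ and $\bar\mu_j$, not all zero, that satisfy (2.2) and*
$$0\in\sum_{l=1}^q\bar\alpha_l\,\partial^+\varphi_l(\bar x)+\sum_{i=1}^m\bar\lambda_i\,\partial^+f_i(\bar x)+\sum_{j=1}^p\bar\mu_j\,\partial^+h_j(\bar x).$$

*Proof.* In the proof of Theorem 2.1, replace the first component of $r^k$ by the $q$ components $(\varphi_l(x)-\varphi_l(\bar x)+1/k)_+$. Weak Pareto optimality implies that $r^k$ has no zero, and the bound in (2.3) becomes $\sqrt q/k$. Every other step is unchanged. □
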